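\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,hyperref}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\SetKwProg{When}{When}{:}{}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem*{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathsf{E}}
\newcommand{\var}{\mathsf{Var}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\est}{\mathrm{est}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\rate}[1]{\langle #1\rangle}
\renewcommand{\paragraph}[1]{\medskip\noindent{\bf #1} }

\begin{document}
\title{\Large\bf One Near-Optimal Algorithm for All Symmetric Statistics\\ in Distributed Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
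\maketitle

\begin{abstract}
Frequency moments are known to cost about the same in the coordinator model and in the distributed tracking model. We prove that this is true of every problem on the frequency vector that is invariant under relabeling the $n$ items. If $k$ sites can solve such a problem once with $B$ bits, even using broadcast and unlimited interaction, then they can track it continuously with $(B+k)\cdot\poly(\eps^{-1}\log n)$ bits, up to a $1+\eps$ perturbation of the frequencies and their multiplicities. The sites run the same algorithm for all problems. An overhead polynomial in $1/\eps$ is necessary.

The proof gives an explicit formula for the optimal trade-off between communication and approximation factor, for every symmetric norm and in both models. For example, approximating the sum of the $r$ largest frequencies within a factor $D\in[2,k/2]$ takes $\tilde\Theta(k+n/(rD))$ bits.

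We also obtain a sharp dependence on $\eps$. With $\tilde O(k+k^{p-1}/\eps^{\max\{2,p\}})$ bits we track, simultaneously and within $1\pm\eps$, all symmetric norms that grow at least as fast as $\ell_p$ on $0/1$ vectors. This is optimal for the class for every $p>1$. All our upper bounds extend to sliding windows.
\end{abstract}

\section{Introduction}

Suppose that items from a universe $[n]$ are collected at $k$ sites, and a coordinator needs a statistic of the combined frequency vector $v$. In the \emph{coordinator model} the data is fixed and the answer is needed once. In the \emph{distributed tracking model} of Cormode, Muthukrishnan and Yi~\cite{CMY}, items keep arriving and the answer is needed at all times. In both models the cost is the number of bits communicated.

The theory of these models has been built around the frequency moments $F_p=\sum_j v_j^p$. For $p>1$, Woodruff and Zhang~\cite{WZ} proved a static lower bound of $\Omega(k^{p-1}/\eps^2)$. They also gave a tracking algorithm that avoids the factor $n^{1-2/p}$ required in the streaming model. For $p\ge2$, their lower bound was matched in the coordinator model by Esfandiari et al.~\cite{EKMWZ}. It was matched in the tracking model by Huang, Xiong, Zhu and Wei~\cite{HXZW}, and independently by Lin et al.~\cite{LSWXZ}. Recently Woodruff, Xie and Zhou~\cite{WXZ} settled $1<p<2$. For every $p>1$, tracking turned out to cost no more than a single computation, up to logarithmic factors. This was established by determining each of the two complexities.

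Much less is known about other statistics. Kannan, Vempala and Woodruff~\cite{KVW} and Esfandiari et al.~\cite{EKMWZ} give static bounds for classes of sums $\sum_j f(v_j)$. Many natural statistics are not sums of this form, among them the total frequency of the $r$ most popular items, Lorentz norms and the $h$-index. B\l asiok et al.~\cite{BBCKY} characterized the streaming complexity of symmetric norms. Each site can send their sketch to the coordinator, but this is far from optimal already for $\ell_3$. To our knowledge, no characterization of symmetric norms was known in either distributed model.

Our starting point is the work of Huang et al.~\cite{HXZW}. They explain the absence of $n^{1-2/p}$ by a thresholding argument, and they obtain tracking algorithms by making a static sampling algorithm dynamic. We ask how far these two phenomena extend. \emph{Which statistics can be computed with little communication, and can all of them be tracked at the same cost?} We answer both questions for statistics that do not depend on the names of the items.

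\subsection{Our Results}

\paragraph{Tracking is as easy as computing.} Call a problem \emph{symmetric} if its set of valid answers depends only on the multiset of frequencies. It need not be additive, monotone or numerical. Our main result is the following.

\begin{quote}
{\bf Theorem~\ref{thm:main} (informal).} \emph{For every $B$ and $\eps$ there is one tracking algorithm, with communication $\tilde O((B+k)\cdot\poly(1/\eps))$, that solves every symmetric problem having a static $B$-bit protocol. Its answer is valid for a vector whose frequencies and multiplicities are within $1+\eps$ of the true ones.}
\end{quote}

For norms and moments the perturbation changes the value by a factor $1+O(\eps)$. A static $D$-approximation therefore becomes a continuous $(1+O(\eps))D$-approximation, whatever $D$ is. The static protocol may use a blackboard and any number of rounds, while our algorithm uses private channels and needs three rounds on static data. So broadcast and further interaction also save at most a $\poly(\eps^{-1}\log n)$ factor. We have not optimized the power of $1/\eps$, but some power is necessary (Proposition~\ref{prop:eps}).

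\paragraph{An explicit formula.} For a vector $u$ sorted in non-increasing order and an integer $A$, consider the vector $\M_Au$ with entries
\[
\max\Big\{u_r,\ \max_{2\le t\le k}\ t\cdot u_{Atr}\Big\},\qquad r=1,\dots,n .
\]
Let $g$ be a symmetric norm, or any monotone symmetric function that is stable under the perturbation above. The best approximation factor achievable for $g$ with about $A+k$ bits, in either model, is $\max_u g(\M_Au)/g(u)$ up to a factor $1+O(\eps)$ (Theorem~\ref{thm:stable}). Table~\ref{tab} gives two examples. The restriction $t\le k$ is what removes the dimension from the cost of $\ell_p$.

\paragraph{Sharp dependence on $\eps$.} Say that a symmetric norm has \emph{exponent $p$} if multiplying the support size of a $0/1$ vector by $s$ multiplies its norm by $\Omega(s^{1/p})$. Examples are $\ell_p$, the Lorentz norms $\ell_{p,s}$, Orlicz norms whose generator $G$ has $G(x)/x^p$ non-increasing, and sums and maxima of these. We track all such norms at once with $\tilde O(k+k^{p-1}/\eps^{\max\{2,p\}})$ bits, which is optimal for the class when $p>1$ (Theorem~\ref{thm:sharp}). In particular, the $\tilde O(k/\eps^2)$ bits that~\cite{HXZW} spend on $F_2$ suffice for every symmetric norm of exponent $2$. The same estimator recovers the $F_p$ tracking bounds of~\cite{HXZW,WXZ}. All our upper bounds, including those for $F_p$, also hold over sliding windows (Theorem~\ref{thm:window}).

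\begin{table}[h]
\centering
\caption{Bounds in the two models. Here $p>1$ is a constant and $2\le D\le k/2$. Only the first row is from earlier work.}
\label{tab}
\medskip
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|l|}
\hline
{\bf Problem} & {\bf Static} & {\bf Tracking} & {\bf Reference}\\ \hline
$F_p$, error $\eps$ & \multicolumn{2}{c|}{$\tilde\Theta(k+k^{p-1}/\eps^2)$} & \cite{WZ,EKMWZ,HXZW,WXZ}\\ \hline
Any symmetric problem & $B$ & $\tilde O((B+k)\,\poly(1/\eps))$, perturbed & Theorem~\ref{thm:main}\\ \hline
Top-$r$ norm, factor $D$ & \multicolumn{2}{c|}{$\tilde\Theta(k+n/(rD))$} & Corollary~\ref{cor:norm}\\ \hline
$\ell_p$, factor $D$ & \multicolumn{2}{c|}{$\tilde\Theta(k+k^{p-1}/D^p)$} & Corollary~\ref{cor:norm}\\ \hline
All norms of exponent $p$, error $\eps$ & \multicolumn{2}{c|}{$\tilde\Theta(k+k^{p-1}/\eps^{\max\{2,p\}})$} & Theorem~\ref{thm:sharp}\\ \hline
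\end{tabular}
\end{table}

\subsection{Technical Overview}

An item of frequency $x$ that is split evenly over $t$ sites looks, at each of them, like an item of frequency $x/t$. Detecting $r$ such items among $Atr$ items of true frequency $x/t$ is a $t$-party disjointness problem and costs $\Omega(A)$ bits. The vector $\M_Au$ describes everything that can be hidden in $u$ in this way. We show that there is no other obstruction: the coordinator can maintain a vector $u$ such that the sorted frequencies lie essentially between $u$ and $\M_Au$. The plan of matching one canonical estimator against all algorithms is in the spirit of Valiant's canonical tester for distributions~\cite{Val}.

\paragraph{The algorithm.} Like~\cite{WZ,BBCKY}, we follow Indyk and Woodruff~\cite{IW} and count the items of each frequency scale $x$ in random subsets of the universe. Like~\cite{WZ,HXZW}, we let a site report an item only after its local count passes a threshold. We control the cost by a sum of local quantities, in the manner of $F_p'$ in~\cite{HXZW}.

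Two further ingredients are needed. First, discarding all local counts below $\eps x/k$ would give an error that corresponds to $k/\eps$ sites. For general problems we cannot afford even a constant factor here: a $k$-approximation of $\ell_\infty$ costs $\tilde O(k)$ bits with $k$ sites and $\Omega(n/k)$ bits with $2k$ sites. We therefore put the threshold at $x/k$. Once an item has been reported often enough, the coordinator \emph{requests} a sample of its mass below the threshold, and these requests are charged to the reports. Second, the error must be bounded in terms of what the coordinator knows. We show that whenever light items crowd out a scale, a coarser sample finds those light items and adds them to $u$.

\paragraph{The lower bound.} Hiding one scale at a time is not enough, since the losses in the approximation factor would multiply. We give up an $\eps$ fraction of every prefix of $u$ and install there one disjointness instance for each pair of a frequency and a power of two. By switching some instances from disjoint to intersecting, we can produce approximately any sorted vector between $u$ and $\M_Au$, and a short protocol does not notice. The coordinator can thus run a given static protocol privately, on an artificial input that depends only on $u$.

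\paragraph{Sharp bounds.} Every symmetric norm is determined by the sums $\sum_j(v_j-y)_+$. We estimate them by comparing each item with $y$ at increasing precision, on shrinking random subsets of the universe, until it is seen to exceed $y$. Trading precision against sample size is the idea of multilevel Monte Carlo~\cite{Giles}, which~\cite{WXZ} applies to $F_p$ through a telescoping sum. Our stopping rule makes each item's contribution non-negative, and zero for items below $y$. This is what lets us pass to general norms.

\section{Preliminaries}

\paragraph{Notation.} There are $k\ge2$ sites. Site $i$ holds $v_{ij}$ copies of item $j\in[n]$, and $v_j=\sum_i v_{ij}$. All frequencies $v_j$ are at most $m$, and the informal statements above take $k,m\le\poly(n)$. Throughout, $0<\eps\le1$ and $L=\lceil C\log(nmk/\eps)\rceil$ for a large constant $C$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $L$, and $p$ is a constant. We write $v^*$ for $v$ sorted in non-increasing order, and set
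\[
N_v(x)=|\{j:v_j\ge x\}|,\qquad T_v(r)=v_1^*+\dots+v_r^*=\int_0^\infty\min\{r,N_v(x)\}\,dx .
\]

\paragraph{Models.} All parties share random bits. In the tracking model the stream is fixed in advance. After each arrival the sites may exchange private messages with the coordinator, starting with the site that received the item. We bound the expected total communication. A \emph{static $B$-bit protocol} writes at most $B$ bits on a blackboard seen by everyone. The board and the random bits determine the next speaker and the output. Protocols in the coordinator model are a special case.

\paragraph{Problem definition.} Write $v\preceq_\eps w$ if
\[
N_v((1+\eps)x)\le(1+\eps)N_w(x)\qquad\text{for all real }x>0 .
\]
We write $v\preceq w$ for the case $\eps=0$, which says that $v^*\le w^*$ entrywise.

\begin{definition}
A vector $v'\in\{0,\dots,m\}^n$ is an \emph{$\eps$-trim} of $v$ if $v'\preceq v\preceq_\eps v'$. A \emph{symmetric problem} $P$ assigns to each $v\in\{0,\dots,m\}^n$ a set $P(v)$ of valid answers that depends only on $v^*$. We let $P_\eps(v)$ be the union of the sets $P(v')$ over all $\eps$-trims $v'$ of $v$.
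\end{definition}

An $\eps$-trim of an $\eps$-trim is a $3\eps$-trim. A function $g\ge0$ is \emph{$\sigma$-stable} if $v\preceq_\eps w$ implies $g(v)\le(1+\eps)^\sigma g(w)$ for all $\eps\in[0,1]$. For example, $F_p$ is $(p+1)$-stable, and the $h$-index $\max_r\min\{r,v_r^*\}$ is $1$-stable. A \emph{$D$-approximation} of $g$ is a number in $[g(v)/D,g(v)]$.

\paragraph{Symmetric norms.} A norm $g$ on $\mathbb R^n$ is symmetric if it is invariant under permutations and sign changes. By duality and summation by parts (see~\cite[Chapter IV]{Bhatia}), there is a compact set $\mathcal W$ of non-negative vectors with
\begin{equation}\label{eq:dual}
g(v)=\max_{\omega\in\mathcal W}\ \sum_{r=1}^n\omega_rT_v(r)\qquad\text{for all }v\ge0 .
\end{equation}
Each $T_v(r)$ is $2$-stable by the integral formula, so $g$ is $2$-stable. Let $\phi(d)$ be the norm of a $0/1$ vector with $d$ ones. Then $\phi(d)=\max_\omega\sum_r\omega_r\min\{r,d\}$, so $\phi(d)/d$ is non-increasing. Any approximation of a norm costs $\Omega(k)$ bits, since it distinguishes the empty input from a single item at an unknown site.

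\paragraph{Set disjointness.} In $t$-party disjointness, $t$ players hold subsets of $[U]$. In a \emph{disjoint} instance the sets are pairwise disjoint. In an \emph{intersecting} instance one element lies in all sets, and the sets are otherwise pairwise disjoint.

\begin{theorem}[Gronemeier~\cite{Gro}, Jayram~\cite{Jay}]\label{thm:disj}
For $t\ge2$, a randomized blackboard protocol that distinguishes the two cases with error at most $1/3$ uses $\Omega(U/t)$ bits.
\end{theorem}

We use the following standard consequence, proved in the appendix.

\begin{lemma}\label{lem:disj}
There is a constant $C_0$ such that the following holds for all $t\ge2$, $B\ge1$, $\delta\in(0,1)$ and integers $s\ge C_0B/\delta^2$. There are distributions $\mu_0$ on disjoint and $\mu_1$ on intersecting instances, with $t$ players and universe $[st]$, under which the transcripts of any deterministic $B$-bit protocol have total variation distance at most $\delta$.
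\end{lemma}

\section{Distributed Estimation of the Sorted Frequencies}

\subsection{Sampling in Distributed Tracking Model}\label{sec:sampler}

All our algorithms communicate through one sampler. It has an accuracy parameter $\eta\in[\eps/10,1/10]$ and a budget $W\ge1$. Put $K=8L/\eta^2$. A \emph{scale} is an integer power of $1+\eta$ in $[1/8,m]$. A \emph{rate} is one of $1,\frac12,\dots,2^{-\lceil\log_2nm\rceil}$. For $z\ge1/(nm)$, let $\rate z$ be the smallest rate that is at least $\min\{1,z\}$. Note that $\rate z\le2z$.

\paragraph{Slots.} At scale $x$, item $j$ has a \emph{slot} $(i,j,\ell)$ at each site $i$ for each integer $1\le\ell\le20x$. The slot is \emph{filled} if $v_{ij}\ge\ell$. It is \emph{early} if $\ell\le x/k$ and \emph{late} otherwise, so an item has at most $x$ early slots. Let $\bar v_j$ be the number of filled slots of $j$, and $\lambda_j$ the number of filled late slots. Then $\bar v_j=v_j$ whenever $v_j\le20x$, and in general
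\begin{equation}\label{eq:slots}
\min\{v_j,2x\}\le\bar v_j\le v_j,\qquad \bar v_j-x\le\lambda_j\le\min\{v_j,20kx\},\qquad \lambda_j>0\ \Rightarrow\ v_j>x/k .
\end{equation}
The total $\Lambda_x=\sum_j\lambda_j$ is a sum of $k$ local counts. Let $\hat\Lambda_x$ be the sum of the nonzero local counts, each rounded down to a power of two. Then $\Lambda_x/2\le\hat\Lambda_x\le\Lambda_x$.

\paragraph{Instances.} Draw independent uniform $h_1,\dots,h_n\in[0,1]$ and let $S_q=\{j:h_j\le q\}$. There is an \emph{instance} $(x,q,\pi)$ for each scale $x$ and each pair of rates $q,\pi$. It is \emph{live} if $q\pi\hat\Lambda_x\le W$ and \emph{dead} otherwise. Liveness depends only on the stream. A dead instance has $q\pi\Lambda_x>W$, and an instance with the smallest rate $q$ is always live.

Each instance \emph{marks} each slot independently with probability $\pi$. Item $j$ is \emph{awake} in the instance if at least $\eta\pi x$ of its late slots are marked and filled. If $j$ is awake, let $c_j$ be the number of its marked filled slots. Otherwise let $c_j$ be the number of its marked filled late slots. These numbers are defined for all $j$ and do not depend on $h$.

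\begin{algorithm}[h]
\caption{The sampler}\label{alg:sampler}
\When{site $i$ receives item $j$}{
For each scale $x$, if the site's number of filled late slots has just reached a power of two, report it. The coordinator updates $\hat\Lambda_x$ and tells all sites which instances have died.\\
\For{each live instance $(x,q,\pi)$ with $j\in S_q$ in which $(i,j,v_{ij})$ is a marked slot}{
Report the slot if it is late or has been requested.}
}
\When{the coordinator sees an item $j\in S_q$ become awake in a live instance $(x,q,\pi)$}{
Request each marked early slot of $j$ from the site that owns it. The site reports it at once if it is already filled.}
\end{algorithm}

\begin{lemma}\label{lem:cost}
In Algorithm~\ref{alg:sampler} the coordinator always knows $c_j$ for every live instance $(x,q,\pi)$ and every $j\in S_q$. The expected communication is $\tilde O(W/\eta^2+k/\eta)$.
\end{lemma}
\begin{proof}
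The first claim is immediate from the algorithm. For the second, fix an instance. At the last time it is live we have $q\pi\Lambda_x\le2W$, so the expected number of late slots reported is at most $2W$. Hence in expectation at most $2W/(\eta\pi x)$ items of $S_q$ wake up while it is live. Independently of waking, an item has at most $\pi x$ marked early slots in expectation, and each costs at most two messages. Including the announcement of its death, the instance costs $O(W/\eta+k)$ messages. There are $O(L^3/\eta)$ instances, each $\hat\Lambda_x$ costs $O(kL)$ messages, and a message has $O(L)$ bits.
\end{proof}

\begin{remark}
On static data three rounds suffice: one for the local counts, one for the late slots, and one for the early slots.
\end{remark}

\paragraph{Concentration.} Call a binomial variable $Y$ with mean $\mu$ \emph{typical} if $|Y-\mu|\le\sqrt{L\mu}+L$. This implies
\begin{equation}\label{eq:typ}
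|Y-\mu|\le\eta\max\{\mu,K/2\}.
\end{equation}
We say that \emph{the marks are typical} if, at all times and in all instances, each item's number of marked filled slots and number of marked filled late slots are typical. We say that \emph{$h$ is typical} if, at all times and scales, $|S_q\cap J|$ is typical for every rate $q$ and every set $J$ of the form $\{j:v_j\ge z\}$ or $\{j:z\le\lambda_j<2z\}$ with $z\in[m]$. By Bernstein's inequality each condition fails with probability at most $2e^{-L/2}$. There are at most $nm$ arrivals, so with probability $0.99$ both the marks and $h$ are typical.

To turn a count into a lower bound, let $\est(c,1)=c$. For $\pi<1$, let $\est(c,\pi)=\lceil c/((1+\eta)\pi)\rceil$ if $c\ge K$ and $\est(c,\pi)=0$ otherwise. This function is non-decreasing in $c$.

\begin{lemma}\label{lem:est}
\begin{enumerate}
\item If $Y\sim\mathrm{Bin}(w,\pi)$ is typical, then $\est(Y,\pi)\le w$. If moreover $\pi=1$ or $\pi w\ge2K$, then $\est(Y,\pi)\ge(1-2\eta)w$.
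\item If the marks are typical, $\pi\ge\rate{2K/x}$ and $v_j\ge(1+2\eta)x$, then $j$ is awake in $(x,q,\pi)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For part 1 we may assume $\pi<1$. If $Y\ge K$, then \eqref{eq:typ} forces $\pi w\ge K/2$ and hence $Y\le(1+\eta)\pi w$. As $w$ is an integer, $\est(Y,\pi)\le w$. If $\pi w\ge2K$, then $Y\ge(1-\eta)\pi w\ge K$, which gives the lower bound.

For part 2, \eqref{eq:slots} gives $\lambda_j\ge2\eta x$, which settles the case $\pi=1$. Otherwise $\pi x\ge2K$. The number of marked filled late slots has mean $\mu\ge2\eta\pi x\ge4\eta K$, so by \eqref{eq:typ} it is at least $\mu/2\ge\eta\pi x$.
\end{proof}

\subsection{Tracking the Sorted Frequencies}

\begin{definition}[envelope]
Let $u\in\{0,\dots,m\}^n$ be sorted, with $u_r=0$ for $r>n$, and let $A\ge1$ be an integer. The \emph{envelope} $\M_Au$ is the sorted vector given by
\[
(\M_Au)_r=\min\big\{m,\max\{u_r,\gamma_r\}\big\},\qquad\text{where}\quad\gamma_r=\max_{2\le t\le k}t\cdot u_{Atr}.
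\]
\end{definition}

In Algorithm~\ref{alg:sorted} the coordinator derives lower bounds on $N_v$ from every live instance and keeps the best ones. The resulting function of $z$ is integer-valued and non-increasing, so it defines a sorted vector $u$.

\begin{algorithm}[h]
\caption{Tracking the sorted frequencies}\label{alg:sorted}
\KwIn{Accuracy $\eps$ and an integer $A\ge1$}
Run Algorithm~\ref{alg:sampler} with $\eta=\eps/10$ and $W=512K^2L(A+k)$.\\
\For{each live instance $(x,q,\pi)$ and each $j\in S_q$}{
$\underline v_j\leftarrow\max\{\est(c_j,\pi),\lceil x/k\rceil\}$ if $c_j\ge1$, and $\underline v_j\leftarrow0$ otherwise.}
Output the sorted vector $u$ such that, for each $z\in[m]$, $N_u(z)$ is the maximum over all live instances of $\min\{n,\est(|\{j\in S_q:\underline v_j\ge z\}|,q)\}$.
\end{algorithm}

\begin{theorem}\label{thm:sorted}
With probability $0.99$, the output of Algorithm~\ref{alg:sorted} satisfies $u\preceq v\preceq_\eps\M_Au$ at all times. The expected communication is $\tilde O((A+k)/\eps^6)$.
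\end{theorem}
\begin{proof}
The cost follows from Lemma~\ref{lem:cost}. Assume that the marks and $h$ are typical, and fix a time. If $c_j\ge1$, then $j$ has a filled late slot. So \eqref{eq:slots} and Lemma~\ref{lem:est} give $\underline v_j\le v_j$ in every instance. Applying Lemma~\ref{lem:est} to $|S_q\cap\{j:v_j\ge z\}|$ now gives $u\preceq v$.

Next fix $y>0$. Let $J=\{j:v_j\ge(1+\eps)y\}$ and $a=|J|$. We must show that $a\le(1+\eps)N_{\M_Au}(y)$. We may assume $a\ge1$, so that $(1+\eps)y\le m$. We may also assume $y\ge1/2$, since both sides are constant for $y\le1/2$. Choose a scale $x\in[y,(1+\eta)y]$, and let $q=\rate{2K/a}$ and $\pi=\rate{2K/x}$.

\paragraph{Case 1: $(x,q,\pi)$ is live.} Every $j\in J$ has $v_j\ge(1+8\eta)x$. It is therefore awake and has $\bar v_j\ge(1+8\eta)x$. By Lemma~\ref{lem:est}, each $j\in J\cap S_q$ gets $\underline v_j\ge(1-2\eta)(1+8\eta)x\ge y$. Hence
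\[
N_u(y)\ge\est(|J\cap S_q|,q)\ge(1-2\eta)a\ge a/(1+\eps).
\]
This suffices because $u\le\M_Au$.

\paragraph{Case 2: $(x,q,\pi)$ is dead.} Then
\begin{equation}\label{eq:dead}
\Lambda_x>\frac W{q\pi}\ge\frac{Wax}{16K^2}=32L(A+k)ax .
\end{equation}
The items of $J$ contribute at most $20kxa\le\Lambda_x/2$ to $\Lambda_x$. Every other item has $\lambda_j\le v_j<2x$. So there is a power of two $z$ with $1\le z<2x$ such that the set $G=\{j:z\le\lambda_j<2z\}$ has size at least $\Lambda_x/(4zL)$.

We show that the coordinator sees $G$. Let $\pi'=\rate{2K/z}$, and let $q'$ be the largest rate for which $(x,q',\pi')$ is live. If $q'<1$, then $2q'\pi'\Lambda_x>W$, and therefore
\[
q'|G|>\frac W{8\pi'zL}\ge\frac W{32KL}\ge2K .
\]
In this instance $c_j$ is at least the number of marked filled late slots of $j$, so $\est(c_j,\pi')\ge z/2$ for all $j\in G$. Thus each $j\in G\cap S_{q'}$ gets $\underline v_j\ge z':=\max\{z/2,x/k\}$. By Lemma~\ref{lem:est} and \eqref{eq:dead},
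\[
N_u(z')\ge\est(|G\cap S_{q'}|,q')\ge\frac{|G|}2\ge\frac{\Lambda_x}{8zL}\ge Aa\cdot\frac{4x}z .
\]
Let $t=\lceil x/z'\rceil$. Since $x/k\le z'<x$, we have $2\le t\le k$. Also $t\le\lceil2x/z\rceil\le4x/z$. Hence $N_u(z')\ge Ata$, and $t\cdot u_{Ata}\ge tz'\ge x\ge y$. So $(\M_Au)_a\ge y$, which means that $N_{\M_Au}(y)\ge a$.
\end{proof}

\section{Distributed Symmetric Problems}

\subsection{Symmetric Problems in Coordinator Model}

We now show that a short static protocol cannot reduce the uncertainty left by Theorem~\ref{thm:sorted}. Given $B\ge1$ and $\eps$, set
\[
\Gamma=\lceil L^2/\eps\rceil,\qquad\delta=\frac1{100\Gamma},\qquad s=\lceil C_0B/\delta^2\rceil,\qquad A_B=\lceil4\Gamma s/\eps\rceil=\tilde O(B/\eps^4).
\]

\begin{lemma}\label{lem:hide}
Let $A=A_B$ and let $u\in\{0,\dots,m\}^n$ be sorted. To each sorted integer vector $w$ with $u\le w\le\M_Au$ one can assign a distribution $\D(u,w)$ on inputs for $k$ sites such that:
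\begin{enumerate}
\item the frequency vector of every input in the support of $\D(u,w)$ is an $\eps$-trim of $w$;
\item the outputs of any static $B$-bit protocol under $\D(u,w)$ and under $\D(u,u)$ have total variation distance at most $0.01$.
\end{enumerate}
\end{lemma}
\begin{proof}
We identify items with the positions $1,\dots,n$ of $u$, and take $\gamma$ from the definition of the envelope. Let $X=\{\lceil(1+\eps)^b\rceil:b=0,1,\dots\}\cap[m]$. Rounding a number in $[m]$ down to an element of $X$ loses a factor of at most $1+\eps$.

\paragraph{Placing the gadgets.} For each $x\in X$ with $a_x:=N_\gamma(x)\ge1$, choose $t_x\in\{2,\dots,k\}$ such that $R_x:=At_xa_x$ satisfies $t_xu_{R_x}\ge x$. This is possible because $\gamma_{a_x}\ge x$, and it implies $R_x\le n$. Create a \emph{gadget} $(x,d)$ for each $d\in\{1,2,4,\dots\}$ with $d\le a_x$. In total there are at most $\Gamma$ gadgets.

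We reserve $dst_x$ positions in $(R_x/2,R_x]$ for gadget $(x,d)$. Note that
\[
dst_x\le sR_x/A\le\eps R_x/(4\Gamma).
\]
The reserved sets can be chosen pairwise disjoint. Indeed, if we treat the gadgets in increasing order of $R_x$, the current gadget and all earlier ones need at most $R_x/4$ positions together. Moreover, a gadget that uses a position in $[r]$ has $R_x<2r$. Hence
\begin{equation}\label{eq:prefix}
\text{for every $r$, at most $\eps r/2$ of the positions $1,\dots,r$ are reserved.}
\end{equation}

\paragraph{Filling a gadget.} Split the positions of gadget $(x,d)$ into $st_x$ groups of size $d$, indexed by $[st_x]$. Write $x=z_1+\dots+z_{t_x}$ with integers $0\le z_i\le\lceil x/t_x\rceil\le u_{R_x}$. Draw a $t_x$-party instance as in Lemma~\ref{lem:disj}, from $\mu_1$ if the gadget is \emph{on} and from $\mu_0$ if it is \emph{off}. For each element of player $i$'s set, give site $i$ exactly $z_i$ copies of every item in the corresponding group. If the gadget is on, the $d$ items of the common element get frequency $x$, and we call them \emph{planted}. Every other position $r$ of the gadget gets frequency at most $u_{R_x}\le u_r$. Different gadgets are drawn independently.

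\paragraph{The distribution.} Call an unreserved position $r$ \emph{soft} if $u_r<\gamma_r$ and \emph{firm} otherwise. For each firm $r$, give $u_r$ copies of item $r$ to site $1$. Soft positions get nothing. So far nothing depends on $w$.

For $x\in X$, let $p_x$ be the number of soft positions $r$ for which $w_r$ is positive and rounds down to $x$. Such a position has $\gamma_r\ge w_r\ge x$, so $p_x\le a_x$. Turn gadget $(x,d)$ on exactly when $d$ occurs in the binary expansion of $p_x$. This defines $\D(u,w)$. It plants exactly $p_x$ items of frequency $x$.

\paragraph{Proof of 1.} Take the frequency vector of an input in the support. For each $x$, swap the $p_x$ planted entries with the $p_x$ corresponding soft entries, which are zero. Call the result $v'$. A firm position has $w_r=u_r$. Hence $v'_r\le w_r$ for all $r$, and $v'_r\ge w_r/(1+\eps)$ for all unreserved $r$. By \eqref{eq:prefix}, $N_{v'}(y)\ge(1-\eps/2)N_w((1+\eps)y)$ for every $y>0$. Since $(1-\eps/2)(1+\eps)\ge1$, the vector $v'$ is an $\eps$-trim of $w$.

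\paragraph{Proof of 2.} The two distributions differ only in which gadgets are on. Switch the gadgets one at a time. For a single switch, fix the random bits of the protocol and the contents of all other gadgets. What remains is a deterministic $B$-bit protocol for the $t_x$ players of that gadget, as the inputs of all other sites are now fixed. By Lemma~\ref{lem:disj} the switch changes the output distribution by at most $\delta$. The total change is at most $\Gamma\delta=0.01$.
\end{proof}

\subsection{Symmetric Problems in Distributed Tracking Model}

\begin{theorem}[main theorem]\label{thm:main}
For all $B\ge1$ and $\eps$ there is a tracking algorithm with expected communication $\tilde O(B/\eps^{10}+k/\eps^6)$ and the following property. Let $P$ be any symmetric problem that some static $B$-bit protocol solves with probability $0.9$ on every input. Then at each time the coordinator can, without further communication, give an answer that lies in $P_\eps(v)$ with probability at least $0.8$.
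\end{theorem}
\begin{proof}
We use Theorem~\ref{thm:sorted} and Lemma~\ref{lem:hide} with accuracy $\eps/3$, and run Algorithm~\ref{alg:sorted} with $A=A_B$. Let $\Pi$ be the static protocol for $P$. The coordinator draws an input from $\D(u,u)$, simulates $\Pi$ on it with fresh random bits, and returns the output.

Condition on a value of $u$ with $u\preceq v\preceq_{\eps/3}\M_Au$. Let $w$ be the entrywise minimum of $v^*$ and $\M_Au$. Then $u\le w\le\M_Au$. Also $N_w=\min\{N_v,N_{\M_Au}\}$, so $w$ is an $(\eps/3)$-trim of $v$. By Lemma~\ref{lem:hide}, the frequency vector of every input from $\D(u,w)$ is an $\eps$-trim of $v$. Under this distribution the output of $\Pi$ therefore lies in $P_\eps(v)$ with probability at least $0.9$. Under $\D(u,u)$ it does so with probability at least $0.89$. The overall success probability is at least $0.99\cdot0.89>0.8$.
\end{proof}

We make no claim about the running time of this simulation. For stable functions it is not needed, because the estimate $g(u)$ is already near-optimal. Let $\rho_A(g)\in[1,\infty]$ be the least $\rho\ge1$ such that $g(\M_Au)\le\rho\,g(u)$ for all sorted $u\in\{0,\dots,m\}^n$. It is non-increasing in $A$.

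\begin{theorem}\label{thm:stable}
\begin{enumerate}
\item Run Algorithm~\ref{alg:sorted}, at cost $\tilde O((A+k)/\eps^6)$. With probability $0.99$, at all times and for all $\sigma$-stable $g$, the value $g(u)$ is a $(1+\eps)^\sigma\rho_A(g)$-approximation of $g$.
\item If a static $B$-bit protocol computes a $D$-approximation of a $\sigma$-stable $g$ with probability $2/3$, then $D\ge(1+\eps)^{-\sigma}\rho_A(g)$ for $A=A_B=\tilde O(B/\eps^4)$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:sorted} and stability, $g(u)\le g(v)\le(1+\eps)^\sigma g(\M_Au)$. This proves part 1.

For part 2, fix $u$. Under $\D(u,u)$ the output is at most $g(u)$ with probability at least $2/3$. By Lemma~\ref{lem:hide}, the same holds under $\D(u,\M_Au)$ with probability more than $1/2$. Under the latter distribution the output is also at least $g(\M_Au)/((1+\eps)^\sigma D)$ with probability at least $2/3$. The two events intersect, so $g(\M_Au)\le(1+\eps)^\sigma Dg(u)$.
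\end{proof}

For a norm, $\rho_A(g)$ can be estimated from $0/1$ vectors alone. The next two statements are proved in the appendix.

\begin{corollary}\label{cor:norm}
Let $m\ge k$ and let $g$ be a symmetric norm. Let $\beta_A$ be the maximum of $t\phi(d)/\phi(Atd)$ over integers $2\le t\le k$ and $1\le d\le n/(At)$, or $0$ if there are none. Then
\[
\beta_A\le\rho_A(g)\le1+(1+\log_2n)\beta_A .
\]
In particular, for $2\le D\le k/2$ and in both models, a $D$-approximation costs $\tilde\Theta(k+n/(rD))$ bits for the top-$r$ norm $T_v(r)$, and $\tilde\Theta(k+k^{p-1}/D^p)$ bits for $\ell_p$ when $n\ge k^p$.
\end{corollary}

The overhead in Theorem~\ref{thm:main} cannot be made polylogarithmic in $1/\eps$. We leave open the best exponent, which lies between $1$ and $10$.

\begin{proposition}\label{prop:eps}
Let $k=2$, $\eps\le1/2$, $m=\lceil1/\eps\rceil$, and let $n$ be large. The problem $P$ of computing $\max_jv_j$ has a static protocol with $O(n\log(1/\eps))$ bits. Tracking $P_\eps$ with success probability $0.8$ at each time requires $\Omega(n/\eps)$ bits.
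\end{proposition}

\section{Distributed Symmetric Norms Estimation}

In this section we decode the sampler differently, so that only the necessary power of $1/\eps$ is paid. In the analysis we fix a time and label the items so that $v=v^*$.

\subsection{Top-$r$ Sums in Distributed Tracking Model}

Let $H(y)=\sum_j(v_j-y)_+$. We use the identity $T_v(r)=\min_y\{ry+H(y)\}$ (see~\cite{OT}), in which the minimum is attained at $y=v_r$.

Run two copies of Algorithm~\ref{alg:sampler} with $\eta=1/10$, so that $K=800L$, and with $W=1000KA$. The copies share $h$ and have independent marks. They have the same live instances. Algorithm~\ref{alg:H} uses the first copy to decide whether $v_j>y$ and the second to estimate $v_j-y$.

\begin{algorithm}[h]
\caption{Estimating $H(y)$ for $y\in\{0,\dots,m\}$, coordinator}\label{alg:H}
$Z_j\leftarrow0$ for all $j$.\\
\For{$\Delta=2^{\lfloor\log_2m\rfloor},\dots,4,2,1$}{
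Choose a scale $x_\Delta\in[(y+\Delta)/5,(y+\Delta)/4]$ and set $\pi_\Delta\leftarrow\rate{10K(y+\Delta)/\Delta^2}$.\\
$q_\Delta\leftarrow$ the largest rate $q$ such that $(x_{\Delta'},q,\pi_{\Delta'})$ is live for all $\Delta'\ge\Delta$.\\
$\pi'_\Delta\leftarrow$ the largest rate $\pi$ such that $(x_\Delta,q_\Delta,\pi)$ is live.\\
\For{each $j\in S_{q_\Delta}$ that has not passed an earlier stage}{
Read the count $c_j$ from $(x_\Delta,q_\Delta,\pi_\Delta)$ in the first copy, and the count $c'_j$ from $(x_\Delta,q_\Delta,\pi'_\Delta)$ in the second.\\
If $c_j\ge\pi_\Delta(y+\Delta)$, then $j$ \emph{passes} stage $\Delta$, and $Z_j\leftarrow(c'_j/\pi'_\Delta-y)/q_\Delta$.}
}
Return $\sum_jZ_j$.
\end{algorithm}

Let $\hat H(y)$ be the median of the outputs over $O(L)$ independent pairs of copies, and let $\hat T(r)=\min_{y\in\{0,\dots,m\}}\{ry+\hat H(y)\}$. By Lemma~\ref{lem:cost} the total cost is $\tilde O(A+k)$.

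To state the error, let \emph{class $b$} consist of the items with $2^b\le v_j<2^{b+1}$. Let $n_b$ be its size and $n_b(r)$ the number of its items in $[r]$. Define
\[
V(z)=\sum_{j:\,v_j\ge z}v_j,\qquad\kappa_b=\frac{V(2^b/(20k))}{2^bA},\qquad E(r)=\sum_b2^b\min\Big\{n_b(r),\sqrt{\kappa_bn_b(r)}\Big\}.
\]

\begin{lemma}\label{lem:H}
With probability $0.99$, the following hold at all times for all $0\le r\le n$ and $y\in\{0,\dots,m\}$:
\begin{enumerate}
\item $\hat H(y)\ge\sum_{j\le r}(v_j-y)_+-16E(r)$;
\item if $v_j\le y$ for all $j>r$, then $|\hat H(y)-H(y)|\le16E(r)$;
\item $|\hat T(r)-T_v(r)|\le16E(r)$ if $r\ge1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $y$, $r$ and one pair of copies. Condition on the marks of the first copy and assume that they are typical. For every item $j$, sampled or not, let $\Delta_j$ be the largest $\Delta$ at which the test $c_j\ge\pi_\Delta(y+\Delta)$ holds, if there is one. It does not depend on $h$. The sets $S_{q_\Delta}$ shrink from stage to stage, so the algorithm assigns $Z_j$ exactly when $\Delta_j$ exists and $h_j\le q_{\Delta_j}$, and it does so at stage $\Delta_j$.

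\paragraph{The tests.} Suppose that $v_j<y+4\Delta$, and consider an instance of scale $x_\Delta$ and rate $\pi\ge\pi_\Delta$ with typical marks. Since $v_j\le20x_\Delta$, the number $Y$ of marked filled slots of $j$ is a typical $\mathrm{Bin}(v_j,\pi)$ variable. Either $\pi=1$ and $Y=v_j$, or
\begin{equation}\label{eq:acc}
|Y/\pi-v_j|\le\sqrt{Lv_j/\pi}+L/\pi\le\Delta\sqrt{4/8000}+\Delta/8000\le\Delta/4 .
\end{equation}
Note also that $\pi_\Delta\ge\rate{2K/x_\Delta}$. If $v_j\ge y+3\Delta/4$, then $v_j\ge3x_\Delta$, so by Lemma~\ref{lem:est} item $j$ is awake and its count equals $Y$. In any case its count is at most $Y$.

Thus, if $v_j<y+4\Delta$, passing the test at $\Delta$ implies $v_j\ge y+3\Delta/4$, and failing it implies $v_j<y+2\Delta$. The latter inequality is the hypothesis for the next stage, and at the first stage the hypothesis is trivial. Since $\pi_1=1$, an item that fails all tests has $v_j\le y$. So $\Delta_j$ exists if and only if $v_j>y$, and in that case
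\begin{equation}\label{eq:gap}
\tfrac34\Delta_j\le v_j-y<4\Delta_j .
\end{equation}

\paragraph{The variance.} Let $v_j>y$, and write $\Delta,q,\pi'$ for the parameters of stage $\Delta_j$. Let $Y'_j\sim\mathrm{Bin}(v_j,\pi')$ count the marked filled slots of $j$ in the instance $(x_\Delta,q,\pi')$ of the second copy. Put
\[
\tilde Z_j=\mathbf 1(h_j\le q)\cdot(Y'_j/\pi'-y)/q ,
\]
and put $\tilde Z_j=0$ when $v_j\le y$. If the second copy has typical marks, then $\pi'\ge\pi_\Delta$, \eqref{eq:acc} and \eqref{eq:gap} give $Z_j=\tilde Z_j\ge0$ for all $j$. Without conditioning on that event, the $\tilde Z_j$ are independent, with $\E[\tilde Z_j]=(v_j-y)_+$ and $\E|\tilde Z_j-\E[\tilde Z_j]|\le2v_j$. For $v_j>y$,
\[
\var[\tilde Z_j]=\Big(\frac1q-1\Big)(v_j-y)^2+\frac{(1-\pi')v_j}{q\pi'} .
\]
Let $V=V(v_j/(20k))$. For every $\Delta'\ge\Delta$ we have $x_{\Delta'}\ge v_j/20$, so $\Lambda_{x_{\Delta'}}\le V$ by \eqref{eq:slots}. The second term vanishes if $\pi'=1$. Otherwise $2q\pi'V>W$, and the term is at most $2v_jV/W$. The first term vanishes if $q=1$. Otherwise $2q\pi_{\Delta'}V>W$ for some $\Delta'\ge\Delta$, and $\pi_{\Delta'}\le20K(y+\Delta)/\Delta^2$. By \eqref{eq:gap}, the first term is then at most $640K(y+\Delta)V/W\le854Kv_jV/W$. Altogether $\var[\tilde Z_j]\le v_jV/A$, which is at most $2\cdot4^b\kappa_b$ for an item of class $b$.

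\paragraph{The error.} By the two bounds above, the sum of the $\tilde Z_j$ over the items of class $b$ in $[r]$ has expected absolute deviation at most $4\cdot2^b\min\{n_b(r),\sqrt{\kappa_bn_b(r)}\}$. By Markov's inequality, $\sum_{j\le r}\tilde Z_j$ is within $16E(r)$ of $\sum_{j\le r}(v_j-y)_+$ with probability at least $3/4$. When both copies have typical marks, the remaining $Z_j$ are non-negative, and they vanish under the hypothesis of part 2. So the output of one pair satisfies parts 1 and 2 with probability at least $0.73$. By a Chernoff bound and a union bound, the median satisfies them for all times, $y$ and $r$.

For part 3, we have $ry+\sum_{j\le r}(v_j-y)_+\ge T_v(r)$ for every $y$, so part 1 gives the lower bound on $\hat T(r)$. Part 2 with $y=v_r$ gives the upper bound.
\end{proof}

\subsection{Symmetric Norms in Distributed Tracking Model}

Fix constants $p\ge1$ and $c_0\in(0,1/2]$. A symmetric norm has \emph{exponent $p$} if $\phi(d')\ge c_0(d'/d)^{1/p}\phi(d)$ for all $1\le d\le d'\le n$.

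\begin{theorem}\label{thm:sharp}
There is a tracking algorithm with expected communication $\tilde O(k+k^{p-1}/\eps^{\max\{2,p\}})$ that, with probability $0.99$, gives at all times a $(1\pm\eps)$-approximation of every symmetric norm of exponent $p$. If $p>1$, $\eps\le1/20$, and $n,m$ are large enough polynomials in $k/\eps$, then some such norm requires this many bits in the coordinator model, up to logarithmic factors.
\end{theorem}
\begin{proof}
The lower bound is proved in the appendix. For the upper bound, the coordinator outputs $\hat g=\max_{\omega\in\mathcal W}\sum_r\omega_r\hat T(r)$. Let $d$ range over $1,2,4,\dots$. Considering only the largest such $d\le n_b(r)$ shows that
\[
\min\Big\{n_b(r),\sqrt{\kappa_bn_b(r)}\Big\}\le2\sum_{d\le n_b}\min\Big\{1,\sqrt{\kappa_b/d}\Big\}\cdot\min\{r,d\}.
\]
Since $\sum_r\omega_r\min\{r,d\}\le\phi(d)$, Lemma~\ref{lem:H} and \eqref{eq:dual} give
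\begin{equation}\label{eq:err}
|\hat g-g(v)|\le32\sum_b\sum_{d\le n_b}2^b\phi(d)\min\Big\{1,\sqrt{\kappa_b/d}\Big\}.
\end{equation}
This sum has at most $L^2$ terms. Fix one of them, and let $x=2^b$ and $\alpha=x\phi(d)/g(v)$. We have $\alpha\le1$ because $d\le n_b$.

The items counted in $V(x/(20k))$ lie in at most $L$ classes. So there is a class $b'$, with $z=2^{b'}\ge x/(40k)$ and $d'=n_{b'}$, such that $V(x/(20k))\le2Lzd'$. From $z\phi(d')\le g(v)$ we get $\phi(d')/\phi(d)\le x/(z\alpha)$. If $d'\ge d$, the exponent condition gives $d'/d\le(x/(c_0z\alpha))^p$. If $d'<d$, then $d'/d\le\phi(d')/\phi(d)\le x/(z\alpha)$. In both cases
\[
\frac{\kappa_b}d\le\frac{2L}A\cdot\frac{zd'}{xd}\le\frac{\xi}{\alpha^{p}},\qquad\text{where }\ \xi=\frac{2L(40k)^{p-1}}{c_0^pA}.
\]
The term is therefore at most $g(v)\min\{\alpha,\sqrt\xi\,\alpha^{1-p/2}\}$. For $p\le2$ this minimum is at most $\sqrt\xi$. For $p\ge2$ it is at most $\xi^{1/p}$, by the first entry if $\alpha\le\xi^{1/p}$ and by the second otherwise. So some $A=\tilde O(k^{p-1}/\eps^{\max\{2,p\}})$ makes \eqref{eq:err} at most $\eps g(v)$.
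\end{proof}

\begin{remark}
Lemma~\ref{lem:H} also yields the known bound $\tilde O(k+k^{p-1}/\eps^2)$ for tracking $F_p$~\cite{HXZW,WXZ}. Write $F_p=\sum_{y\ge0}e_yH(y)$, where $e_0=1$ and $e_y=(y+1)^p-2y^p+(y-1)^p\ge0$ for $y\ge1$. Note that $\sum_{y<Y}e_y\le pY^{p-1}$. By part 2 of the lemma with $r=N_v(y+1)$, replacing $H$ by $\hat H$ causes an error of $O(\sum_b2^{bp}\sqrt{\kappa_bn_b})$. Now $n_b\le F_p/2^{bp}$ and $V(z)\le F_p/z^{p-1}$, so the error is $O(LF_p\sqrt{k^{p-1}/A})$.
\end{remark}

\subsection{Sliding Windows}

Suppose now that the sites share a clock and $v$ counts only the arrivals of the last $\tau$ time units. Every frequency within a window is at most $m$. Cut time into \emph{blocks} of length $\tau$.

\begin{theorem}\label{thm:window}
The upper bounds of Theorems~\ref{thm:sorted}--\ref{thm:sharp}, and the bound for $F_p$ above, hold over sliding windows with $k$ replaced by $2k$. The cost and the success probability are per block. In particular, the static protocol in Theorem~\ref{thm:main} is one for $2k$ sites.
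\end{theorem}
\begin{proof}
Following Cormode and Yi~\cite{CY}, we treat arrivals and expirations separately. Within a block, each site plays two virtual sites. The \emph{old} one holds the unexpired items of the previous block and only loses items. The \emph{new} one holds the items of the current block and only gains items. Define slots for these $2k$ sites. Each slot changes state at most once in the block.

Maintain the sums of the rounded local counts separately for the old and the new sites, and let $\hat\Lambda_x$ be the larger sum. Each instance is then live during an interval of time, whose start and end the coordinator announces. At the start, the sites report all marked filled late slots of items in $S_q$, and afterwards they report each change to a marked late slot of such an item. From the first moment that $j\in S_q$ is awake, its marked early slots are reported in the same way.

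At most $2W/(q\pi)$ old late slots are filled at the start of the interval, and at most $2W/(q\pi)$ new late slots are filled at its end. So the proof of Lemma~\ref{lem:cost} applies with a larger constant. The accuracy proofs concern one time at once. They use only that the coordinator knows the counts $c_j$ of sampled items in live instances, and that $\hat\Lambda_x\le\Lambda_x$ is determined by the stream. Both facts still hold, and a block contains at most $2nm$ arrivals and expirations.
\end{proof}

\appendix
\section{Appendix: Remaining Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:disj}]
Consider the following finite zero-sum game. One side chooses a deterministic $B$-bit protocol and a set of accepting transcripts. The other chooses a disjoint instance $I_0$ and an intersecting instance $I_1$. The payoff is $\mathbf 1(I_1\text{ is accepted})-\mathbf 1(I_0\text{ is accepted})$. If the value is at most $\delta$, the two marginals of an optimal strategy of the second side serve as $\mu_0$ and $\mu_1$.

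Otherwise, by the minimax theorem, there is a randomized $B$-bit protocol whose acceptance probability on every intersecting instance exceeds that on every disjoint instance by at least $\delta$. Repeating it $O(1/\delta^2)$ times and comparing the number of acceptances with a fixed threshold solves disjointness. Theorem~\ref{thm:disj} then gives $s=O(B/\delta^2)$, a contradiction if $C_0$ is large.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:norm}]
If $u$ is a $0/1$ vector with $Atd$ ones, then the first $d$ entries of $\M_Au$ are at least $t$. Hence $\rho_A(g)\ge\beta_A$. For the upper bound, use $\M_Au\le u+\gamma$ and split $\gamma$ into the ranges of positions $[d,2d)$ for $d=1,2,4,\dots$. A nonzero range has norm at most $\gamma_d\phi(d)$, and for some $t$ we have $\gamma_d=tu_{Atd}\le tg(u)/\phi(Atd)$. So each of the at most $1+\log_2n$ ranges has norm at most $\beta_Ag(u)$.

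Now apply Theorem~\ref{thm:stable} with $\eps=1/10$ and $\sigma=2$. A $D$-approximation can be tracked with $\tilde O(A+k)$ bits if $\beta_A\le D/(4(1+\log_2n))$, and it needs $\tilde\Omega(A)$ bits statically if $\beta_A\ge2D$.

For the top-$r$ norm, $\phi(d)=\min\{d,r\}\in[dr/n,d]$, so $\beta_A\le n/(Ar)$. Taking $t=\lceil2D\rceil$ and $d=r$ gives $\beta_A\ge2D$ whenever $A\le n/(tr)$. For $\ell_p$ we have $\beta_A\le(k^{p-1}/A)^{1/p}$, with equality if $Ak\le n$. Together with the $\Omega(k)$ bound, this proves both claims.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:eps}]
In the static protocol both sites send their vectors. For the lower bound, Theorem~\ref{thm:disj} and Yao's principle give a distribution on two-party disjointness instances over $[n]$ on which error $0.3$ requires $\Omega(n)$ bits. Our stream has $R=\lfloor1/(2\eps)\rfloor$ phases, each with an independent instance from this distribution. In a phase, site $1$ and then site $2$ receive their sets, and we read the coordinator's answer. Afterwards each site receives the complement of its set.

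When we read the answer in phase $\ell$, the maximum frequency is $2\ell$ if the sets intersect and at most $2\ell-1$ otherwise. An $\eps$-trim does not raise the maximum, and lowers it by a factor of at most $1+\eps$. Since $2\ell/(1+\eps)>2\ell-1$, an answer in $P_\eps(v)$ solves the instance.

If the expected total cost is $Q$, then some phase has expected cost at most $Q/R$. Two players can generate all earlier phases from shared randomness and then simulate this one, with the first player acting as site $1$ and the coordinator. Stopping after $10Q/R$ simulated bits raises the error to at most $0.3$. Hence $Q=\Omega(nR)$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:sharp}]
For $1<p\le2$, the norm $\ell_p$ requires $\Omega(k+k^{p-1}/\eps^2)$ bits~\cite{WZ}. For $p>2$, take $g=\ell_p+\ell_\infty$. It has $\phi(d)=d^{1/p}+1$ and hence exponent $p$.

Give the sites a $k$-party disjointness instance with $U=\lfloor(k/(20\eps))^p\rfloor$. With $O(kL)$ bits the coordinator learns the total size $F\le U+k$ of the sets. In the disjoint case $g(v)\le F^{1/p}+1$, and in the intersecting case $g(v)\ge F^{1/p}+k$. A $(1\pm\eps)$-approximation separates the two cases, because
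\[
\eps(2F^{1/p}+k+1)\le\frac k{10}+\frac{3k+1}{20}<k-1 .
\]
By Theorem~\ref{thm:disj}, a $B$-bit protocol for $g$ satisfies $B+O(kL)=\Omega(U/k)$. Since also $B=\Omega(k)$, we conclude that $B=\tilde\Omega(k+k^{p-1}/\eps^p)$.
\end{proof}

\end{document}
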